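# Slimming the Hash Table: How Much Memory Does Adaptive Conditional Mutual Information Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The pruning algorithm SNACS scores pairs of filters by *Adaptive Conditional Mutual Information* (ACMI), which is defined for any convex generator $g$ and computed from hash tables that grow with the sample. We ask how much of this memory is necessary. For every non-affine convex $g$, we determine the exponent $\kappa(g)$ of $1/\varepsilon$ in the memory needed to compute empirical ACMI to additive error $\varepsilon$ in one pass. It equals $\max\{2,1/\gamma(g)\}$, where $\gamma(g)$ is an explicit Hölder exponent. One linear sketch, built without knowledge of $g$ or of the scaling function, attains every finite exponent. For the geometric generator used in SNACS, and for the Hellinger and total variation generators, $\varepsilon^{-2}$ bits are necessary and sufficient up to logarithmic factors. For the power generator of order $\lambda\in(0,1)$ the exponent is $\max\{2,\,1/\lambda,\,1/(2-2\lambda)\}$. It diverges as $\lambda\uparrow1$, although Shannon information, at $\lambda=1$, has exponent $2$.

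## I. Introduction

Information-based pruning evaluates a dependence score for many pairs of filters, so the memory used by each score matters. In SNACS, Ganesh, Blanchard, Corso and Yasaei Sekeh [1] quantize $N$ activation triples $(X,Y,Z)$, hash each coordinate into $c_HN$ buckets, and evaluate ACMI from the counts. The tables can be filled batch by batch and merged, but they grow with the data.

There are two obvious ways to shrink them, and neither works in general. The first is to use fewer buckets. Suppose all values of $Z$ are distinct and $X=Y$ is a balanced bit. The empirical ACMI is $0$, but after $Z$ is hashed into $o(N)$ buckets its geometric version tends to $1/3$. The second is to write the score as a signed sum of four entropies and sketch each one. This relies on an identity specific to Shannon's generator.

We therefore ask: *for which generators can ACMI be computed from a small summary of the data, and how small can the summary be?* The answer starts from an invariance. The likelihood ratio inside ACMI is unchanged when the four count tables are rescaled by suitable products of random numbers. Rescaling makes a few representative cells large enough to survive collisions.

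Our contributions are the following.

- We construct one linear sketch from which ACMI can be estimated, with the generator and scaling function supplied after the pass (Theorem 1).
- We prove matching lower bounds, and obtain the memory exponent of every non-affine convex generator (Theorem 2).
- We derive bounds that are tight up to logarithms for the standard generators (Corollaries 1 and 2).
- We show that omitting empty cells, as the formula in [1] does, forces linear memory (Proposition 1).

## II. Related Works

Earlier work falls into two groups: estimators of dependence from samples, and summaries of data streams. We review both, and then the tools we borrow.

### A. Multivariate Dependency Measures

Noshad, Zeng and Hero [2] introduced the hash-based estimator that [1] extends to conditional, weighted scores. The generator $g(t)=(t-1)^2/(2(t+1))$ gives the geometric mutual information of [3]. These works study statistical error and running time. We study the memory needed to evaluate the empirical score.

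### B. Dependence in Data Streams

**Distance from independence:** Indyk and McGregor [4] began the streaming study of independence. Shannon information can be approximated additively through entropy estimation [4], [5]. For total variation, Braverman and Ostrovsky [6] obtained a $(1\pm\varepsilon)$-approximation. Braverman, Roytman and Vorsanger [7] reduced its memory to $\varepsilon^{-7}$ times logarithms. Li, Woodruff and Yasuda [8] treated many variables and other functions of the difference between the joint and product laws. These multiplicative guarantees are stronger in kind than ours, but they cover neither conditioning nor general functions of the likelihood ratio. McGregor and Vu [9] studied streaming tests of Bayesian networks.

**Classification results:** The closest result is that of Guha, Indyk and McGregor [10]. For two distributions that are *both streamed explicitly*, they relate additive approximability of an $f$-divergence to its boundedness. In ACMI the second distribution is a nonlinear function of the first, and the answer is different. Shannon's unbounded generator is easy, and exchanging the two arguments of a divergence can change the exponent. The zero-one laws of [11] concern sums of a function of a single frequency, whereas each term of ACMI involves four.

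### C. Sampling and Communication Tools

Scaling by reciprocal uniform variables comes from priority and precision sampling [12], [13]. We store scaled counts in Count-Min tables [14] and combine precisions by multilevel Monte Carlo [15]. Our lower bounds reduce from known communication problems [16]–[18]; hidden matchings are an established source of streaming lower bounds [18], [19]. The passage from second to first differences in Appendix C is Marchaud's classical argument.

## III. Algorithm and Component Description

We first fix the model and describe the sketch. We then give the decoder and state the two theorems.

### A. Notation

The input is a stream of $N\le n$ quantized triples in $[n]^3$, in arbitrary order, with $n\ge2$. We call a triple $(x,y,z)$ a *cell*.

- $P$: the empirical law of the stream.
- $Q(x,y,z)=P(z)P(x|z)P(y|z)$, and $t=P/Q$.
- $g:(0,\infty)\to\mathbb R$: a convex, non-affine function with $g(1)=0$. We set $g(0)=g(0+)$, which may be $+\infty$.
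- $\varphi:[n]^3\to[0,1]$: the scaling function.
- $C$: a constant that may change from line to line. It may depend on $g$ and on the exponents in use, but not on $n$, $\varphi$, the accuracy or the stream.

The empirical ACMI is
$$I=\sum_{Q(x,y,z)>0}\varphi\,Q\,g(t).\tag{1}$$

Let $\mathrm{Mem}_g(n,\varepsilon)$ be the least number of bits that suffices, for every $\varphi$, for a randomized one-pass algorithm to return $I\pm\varepsilon$ with probability at least $2/3$. Correctness is required only when all terms of (1) are finite. We count the bits retained between samples, including hash seeds. Define
$$\kappa(g)=\inf\{\kappa>0:\ \exists C\ \ \mathrm{Mem}_g(n,\varepsilon)\le C\varepsilon^{-\kappa}\log_2^Cn\ \text{ for all }n\ge2,\ 0<\varepsilon\le1\},$$
with $\inf\emptyset=\infty$.

### B. Algorithm

Fix a budget $S=2^L$ and a prime $R\in[n^2S,2n^2S]$, and put $\Lambda=1+\ln R$.

**Scaling:** For each repetition $r\le S$, draw three independent hash functions $U_0(z)$, $U_1(x,z)$ and $U_2(y,z)$. Each is pairwise independent and uniform on $\{1/R,2/R,\dots,1\}$. A cell has four *keys*, of distinct types: $z$, $(x,z)$, $(y,z)$ and $(x,y,z)$. Their scales $\omega_r$ are, respectively,
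$$\frac1{U_0},\qquad\frac1{U_0U_1},\qquad\frac1{U_0U_2},\qquad\frac1{U_0U_1U_2}.$$
The scaled mass of a key $k$ is $v_r(k)=\omega_r(k)P(k)$.

**Tables:** For $\ell=0,\dots,L$, table $\ell$ is shared by the first $m_\ell=S/2^\ell$ repetitions. It has $\rho=\lceil\log_2(320n^3S)\rceil$ rows of $F$ counters, where $F$ is the least power of two above $32000(L+1)\Lambda^3S$. For each table, row and repetition, draw a separate pairwise independent map from keys to counters.

> **Algorithm 1: Scaled hash tables**
>
> **Update.** Given a sample, increment $N$. For each $\ell$, each $r\le m_\ell$ and each of the sample's four keys $k$, add $\lceil\omega_r(k)\rceil$ to the counter of $(r,k)$ in every row of table $\ell$.
>
> **Read.** Let $\hat v_{r,\ell}(k)$ be the smallest of these $\rho$ counters, multiplied by $\omega_r(k)/(N\lceil\omega_r(k)\rceil)$.

The tables are linear in the counts, so batches can be merged and samples removed.

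### C. Estimator of ACMI

**Definition:** For $0<\gamma\le1$, call $g$ *$\gamma$-regular* if

- **(R1)** $g$ is $\gamma$-Hölder on $(0,1]$, and
- **(R2)** for some $c\in\mathbb R$, the function $u\mapsto u^2g(u^{-2})+2c\ln u$ is $\gamma$-Hölder on $(0,1]$.

Let $\gamma(g)$ be the supremum of such $\gamma$, or $0$ if there is none. For a regular $g$, let $a$ be the limit at $0$ of the function in (R2), and define $b$ by
$$g(t)=at+ct\ln t+\max(1,t)\,b(t).\tag{2}$$

**Sampling rules:** Let $v=(v_0,v_1,v_2,v_3)$ be the scaled masses of a cell's four keys. The scales cancel in
$$t=\frac{v_0v_3}{v_1v_2}.$$
We use this formula, and $K=\max(1,\sqrt t)$, for estimated vectors as well. Define three rules:

| $j$ | $\sigma^j(v)$ | $f^j(v)$ |
|---|---|---|
| 1 | $(1/v_0,\ v_0/v_1,\ v_1/v_3)$ | $a+c\ln(U_2v_3/v_1)$ |
| 2 | $(1/v_0,\ v_2/v_3,\ v_0/v_2)$ | $-c\ln(U_2v_2/v_0)$ |
| 3 | $(1/v_0,\ v_0/(Kv_1),\ v_0/(Kv_2))$ | $b(t)$ |

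Put
$$\psi(s)=2(1-s)_+,\qquad\Psi(\sigma)=\psi(\sigma_0)\psi(\sigma_1)\psi(\sigma_2),\qquad\Phi^j(v)=\Psi(\sigma^j(v))\,f^j(v).$$
If a denominator needed for $\sigma^j$ vanishes, set $\Phi^j=0$ and $\|\sigma^j\|_\infty=\infty$.

Rules 1 and 2 sample cells according to $P$, and rule 3 according to $\max(P,Q)$. Rule 3 finds a cell with large $t$ by oversampling its row and its column by $\sqrt t$ each. This is the origin of the substitution $t=u^{-2}$ in (R2).

**Hash-based estimator:** Let $\hat A_{r,\ell}$ be the sum over all cells of $\varphi\cdot(\Phi^1+\Phi^2+\Phi^3)(\hat v_{r,\ell})$, where $\Phi^3$ is dropped whenever $K(\hat v_{r,\ell})>2^\ell$. Return
$$\hat I=\frac1S\sum_{r\le S}\hat A_{r,0}+\sum_{\ell=1}^L\frac1{m_\ell}\sum_{r\le m_\ell}\big(\hat A_{r,\ell}-\hat A_{r,\ell-1}\big).\tag{3}$$

**Theorem 1.** *Algorithm 1 uses $O(S\log^7(nS))$ bits. If $g$ is $\gamma$-regular with $\gamma\le1/2$, then for every stream and every $\varphi$, with probability at least $0.9$,*
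$$|\hat I-I|\le CS^{-\gamma}\log^2(nS).$$

### D. Limit on Memory Reduction

No one-pass method has a better exponent.

**Theorem 2.** *For every convex, non-affine $g$ with $g(1)=0$,*
$$\kappa(g)=\max\{2,\ 1/\gamma(g)\}.$$
*In particular, memory polynomial in $1/\varepsilon$ and $\log n$ suffices if and only if $\gamma(g)>0$. The lower bound already holds for constant $Z$ and $\varphi=1$.*

Appendices A and B prove Theorem 1, and Appendix C proves Theorem 2.

## IV. Results for Specific Scores

We consider the score used for pruning, then a family of alternatives, and finally the treatment of empty cells. The proofs are in Appendix D. Lower bounds in terms of $\varepsilon$ are for small $\varepsilon$ and $n\ge\varepsilon^{-C}$.

### A. Evaluation of the Geometric Score

**Corollary 1.** *For the geometric, total variation, squared Hellinger, Jensen–Shannon and Shannon generators,*
$$\Omega(\varepsilon^{-2})\le\mathrm{Mem}_g(n,\varepsilon)\le O\big(\varepsilon^{-2}\log^{11}(n/\varepsilon)\big).$$

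For additive estimation of total variation, this lowers the exponent $7$ implied by [7] to the optimal $2$, and it allows conditioning and scaling. For the geometric, Hellinger and Jensen–Shannon scores we know of no earlier one-pass bound that is polylogarithmic in $n$.

### B. Comparison Across Generators

Let $g_\lambda(t)=(t^\lambda-1)/(\lambda(\lambda-1))$, with $g_0(t)=-\ln t$ and $g_1(t)=t\ln t$.

**Corollary 2.** *The memory for $g_\lambda$ is as follows. Entries in terms of $\varepsilon$ are tight up to factors polylogarithmic in $n/\varepsilon$.*

| Order | Memory |
|---|---|
| $\lambda\le0$ | $\Omega(n)$ at a constant error |
| $0<\lambda\le1/2$ | $\varepsilon^{-1/\lambda}$ |
| $1/2\le\lambda\le3/4$ | $\varepsilon^{-2}$ |
| $3/4\le\lambda<1$ | $\varepsilon^{-1/(2-2\lambda)}$ |
| $\lambda=1$ (Shannon) | $\varepsilon^{-2}$ |
| $\lambda>1$ (including $\chi^2$) | $\Omega(\sqrt n)$ at a constant error |

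### C. Sensitivity to Empty Cells

The estimator in [1] sums only over occupied cells. The geometric generator has $g(0)=1/2$, so this differs from (1) even without collisions.

**Proposition 1.** *For the geometric generator, approximating $\sum_{P>0}Q\,g(t)$ to error $1/100$ in one pass requires $\Omega(n)$ bits.*

Including the empty cells, as the definition of ACMI prescribes, is therefore what makes the score compressible.

## V. Conclusion

The one-pass memory exponent of ACMI is determined by the Hölder regularity of its generator at zero and at infinity, after a multiple of Shannon's generator is removed. One randomly scaled sketch attains every finite exponent. These results are asymptotic and concern the empirical score. We have not optimized constants or logarithms, our decoder enumerates all $n^3$ cells, and we make no claim about pruning accuracy. The lower bounds use worst-case order, and the exponent for randomly ordered samples is left open.

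## Appendix A: Bounds on the Sampling Rules

Fix one repetition. At the true scaled masses, $\sigma^j_i=U_i/\pi^j_i$ for $i=0,1,2$, where
$$\begin{aligned}\pi^1&=\big(P(z),\ P(x|z),\ P(y|x,z)\big),\\ \pi^2&=\big(P(z),\ P(x|y,z),\ P(y|z)\big),\\ \pi^3&=\big(P(z),\ KP(x|z),\ KP(y|z)\big).\end{aligned}$$
Set $\pi^j=0$ where rule $j$ is undefined. The products of the three coordinates are $P$, $P$ and $\max(P,Q)$.

Since $K\le\max(1,t)$, every rule satisfies $\pi_1\le\max\{P(x|z),P(x|y,z)\}$, and symmetrically for $\pi_2$. Thus nonzero coordinates lie in $[1/n,1]$, and for fixed $z$,
$$\sum_x\pi_1\le2,\qquad\sum_y\pi_2\le2,\qquad\sum_{x,y}\pi_1\pi_2\le2.\tag{4}$$

**Lemma 1.** *Let $J$ count the pairs (cell, $j$) with $\|\sigma^j(v)\|_\infty\le2$. Then $\mathbb EJ^2=O(1)$.*

*Proof.* It suffices to treat one rule. Let $J_z$ count the $(x,y)$ with $U_1\le2\pi_1$ and $U_2\le2\pi_2$. Since $\Pr(U_i\le u)\le u$, we have $\mathbb EJ_z\le8$.

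Expand $\mathbb EJ_z^2$ over ordered pairs of cells and use pairwise independence. Equal cells contribute at most $8$. Cells differing in both coordinates contribute at most $64$. By (4), cells sharing only $x$ contribute at most
$$8\sum_{x,y}\pi_1(x,y)\pi_2(x,y)\sum_{y'}\pi_2(x,y')\le32,$$
and likewise for cells sharing only $y$. Hence $\mathbb EJ_z^2\le136$.

For $z\ne z'$, pairwise independence gives $\mathbb EJ_zJ_{z'}\le64$. The count for the rule is $\sum_z\mathbf 1\{U_0(z)\le2P(z)\}J_z$, so its second moment is at most $2\cdot136+4\cdot64$. ∎

**Lemma 2.** *Let $g$ be $\gamma$-regular with $\gamma\le1/2$, and let $\theta\le1/50$. Suppose $\hat v\ge0$ and $\|\hat v-v\|_\infty\le\theta$, where $v$ is the true vector of a cell. Let $\Phi^j_\theta=\Phi^j$, except that $\Phi^3_\theta=0$ when $K\theta>1/50$. Then*
$$|\Phi^j_\theta(\hat v)-\Phi^j(v)|\le C\Lambda\theta^\gamma\,\mathbf 1\{\|\sigma^j(v)\|_\infty\le2\}.$$

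*Proof.* The function $\Psi$ is bounded and Lipschitz on $[0,\infty)^3$, and vanishes unless $\|\sigma\|_\infty\le1$.

*Rules 1 and 2.* We may assume that one of $v,\hat v$ has $\|\sigma^j\|_\infty\le1$. The three coordinates used by the rule are then at least $1$ in that vector. In the other vector they differ by factors in $[e^{-2\theta},e^{2\theta}]$. So both vectors have $\|\sigma^j\|_\infty\le2$, and $\sigma^j$ and $f^j$ each change by at most $C\theta$. Finally,
$$f^1(v)=a+c\ln P(y|x,z),\qquad f^2(v)=-c\ln P(y|z)\tag{5}$$
are at most $C\Lambda$ in absolute value. The claim follows.

*Rule 3.* By (R1), (R2) and the $\gamma$-Hölder continuity of $t\ln t$ on $[0,1]$,
$$|b(t)|\le CK^{-\gamma},\qquad|b(t)-b(t')|\le C\big(|t\wedge1-t'\wedge1|^\gamma+|1/K-1/K'|^\gamma\big).\tag{6}$$
The first bound gives $|\Phi^3-\Phi^3_\theta|\le C\theta^\gamma\mathbf 1\{\|\sigma^3\|_\infty\le1\}$ at every vector.

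Call a vector *active* if $\|\sigma^3\|_\infty\le1$ and $K\theta\le1/50$. If neither $v$ nor $\hat v$ is active, then $\Phi^3_\theta$ vanishes at both and we are done. Otherwise let $w$ be an active one and $w'$ the other. It remains to show that $\|\sigma^3(w')\|_\infty\le2$ and $|\Phi^3(w')-\Phi^3(w)|\le C\theta^\gamma$.

Primes denote quantities computed at $w'$. Put $\xi=K\theta$, $q=w_1w_2/w_0$ and $\mu=\max(w_3,q)=K^2q$. Activity gives
$$w_0\ge1,\qquad w_1,w_2\ge w_0/K,\qquad\mu\ge1.$$
Therefore $|\ln(w_i'/w_i)|\le2\xi$ for $i=0,1,2$, and $|\ln(q'/q)|\le6\xi$. Since $|w_3'-w_3|\le\theta\mu$, also $|\ln(\mu'/\mu)|\le6\xi$. It follows that
$$|\ln(K'/K)|\le6\xi,\qquad|\ln(\sigma_i'/\sigma_i)|\le10\xi.$$
In particular, $\|\sigma'\|_\infty\le2$, $|\Psi'-\Psi|\le C\xi$ and $|1/K-1/K'|\le12\theta$.

If $K>2$, then $t\wedge1=t'\wedge1=1$. If $K\le2$, the identity $t\wedge1=w_3/\mu$ gives $|t\wedge1-t'\wedge1|\le\theta+12\xi\le25\theta$. Now (6) yields
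$$|\Phi^3(w')-\Phi^3(w)|\le C\xi K^{-\gamma}+C\theta^\gamma=C\xi^{1-\gamma}\theta^\gamma+C\theta^\gamma\le C\theta^\gamma.\qquad∎$$

## Appendix B: Proof of Theorem 1

**Step 1. Error without collisions:** Let $A_r=\sum_{\text{cells}}\varphi\cdot(\Phi^1+\Phi^2+\Phi^3)(v_r)$, with true masses and no cutoff.

For $\pi\le1$, the nonincreasing function $u\mapsto\psi(u/\pi)$ has integral $\pi$ over $[0,1]$. Hence $\mathbb E\psi(U_i/\pi)\in[\pi-2/R,\pi]$. Nonzero coordinates of $\pi^j$ are at least $1/n$, so $\mathbb E\Psi(\sigma^j)$ equals $\pi_0^j\pi_1^j\pi_2^j$ up to relative error $6/(nS)$. By (2) and (5),
$$Pf^1+Pf^2+\max(P,Q)f^3=Q\,g(t),$$
where the first two terms are absent when $P=0$. Thus $|\mathbb EA_r-I|\le C\Lambda/S$.

The $A_r$ are independent, and $\mathbb EA_r^2\le C\Lambda^2$ by Lemma 1. Therefore
$$\Big\|\frac1S\sum_rA_r-I\Big\|_{L^2}\le C\Lambda S^{-1/2}.\tag{7}$$

**Step 2. Error from collisions:** Put $\theta_\ell=2^{-\ell}/50$. Let $G_\ell$ be the event that $|\hat v_{r,\ell}(k)-v_r(k)|\le\theta_\ell$ for all $r\le m_\ell$ and all keys $k$.

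A row of table $\ell$ has total content $NW_\ell$, where $W_\ell=\sum_{r\le m_\ell}\sum_k\lceil\omega_r(k)\rceil P(k)$. Since $\mathbb E[1/U_i]\le\Lambda$, we have $\mathbb EW_\ell\le8\Lambda^3m_\ell$. By Markov's inequality, with probability at least $39/40$,
$$W_\ell\le320(L+1)\Lambda^3m_\ell\quad\text{for all }\ell.$$
In that case $2W_\ell/F\le\theta_\ell$.

Given the scales, collisions add at most $NW_\ell/F$ in expectation to the counter of $(r,k)$ in one row. They add more than twice this in all $\rho$ rows with probability at most $2^{-\rho}$. There are at most $8n^3S$ triples $(\ell,r,k)$. Hence $G=\bigcap_\ell G_\ell$ has probability at least $0.95$.

Write $e_{r,\ell}=\hat A_{r,\ell}-A_r$. The cutoff $K>2^\ell$ is that of Lemma 2 with $\theta=\theta_\ell$. Lemmas 1 and 2 therefore give
$$\mathbb E\big[e_{r,\ell}^2\mathbf 1_{G_\ell}\big]\le C\Lambda^22^{-2\gamma\ell}.\tag{8}$$

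**Step 3. Combining the levels:** Rearranging (3),
$$\hat I=\frac1S\sum_rA_r+\sum_{\ell<L}T_\ell+e_{1,L},\qquad T_\ell=\frac1{m_\ell}\sum_{r\le m_\ell/2}\big(e_{r+m_\ell/2,\ell}-e_{r,\ell}\big).$$

The summands of $T_\ell$ share a table and need not be independent. However, exchange the scaling hashes and level-$\ell$ bucket hashes of repetitions $r$ and $r+m_\ell/2$. This preserves their joint law, table $\ell$ and the event $G_\ell$. It negates the $r$th summand and fixes the others. So the summands, multiplied by $\mathbf 1_{G_\ell}$, are orthogonal. By (8) and $\gamma\le1/2$,
$$\mathbb E[T_\ell^2\mathbf 1_{G_\ell}]\le C\Lambda^2\,2^{(1-2\gamma)\ell}/S\le C\Lambda^2S^{-2\gamma}.$$

By (8), the same bound holds for $e_{1,L}$. Together with (7), this gives $\|(\hat I-I)\mathbf 1_G\|_{L^2}\le C\Lambda^2S^{-\gamma}$. Markov's inequality proves the error bound.

**Step 4. Memory:** There are $(L+1)\rho F=O(S\Lambda^6)$ counters. Each is at most $4NSR^3$ and so takes $O(\Lambda)$ bits. The $O(S\rho)$ hash functions take $O(\Lambda)$ bits each. Since $\Lambda=O(\log(nS))$, the proof is complete. ∎

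## Appendix C: Proof of Theorem 2

If $g$ is $\gamma$-regular with $\gamma\le1/2$, Theorem 1 gives
$$\mathrm{Mem}_g(n,\varepsilon)\le C\varepsilon^{-1/\gamma}\log^{7+2/\gamma}(n/\varepsilon).\tag{9}$$
Hence $\kappa(g)\le\max\{2,1/\gamma(g)\}$.

For the converse we use three published bounds. In each, Alice holds $\alpha\in\{0,1\}^M$ and sends one message to Bob, who must be correct with probability $2/3$.

- **Index** [16]: Bob holds $i$ and outputs $\alpha_i$. This needs $\Omega(M)$ bits.
- **Gap-Hamming** [17]: Bob holds $\beta\in\{0,1\}^M$ and decides whether its Hamming distance from $\alpha$ is at most $M/2-\sqrt M$ or at least $M/2+\sqrt M$. This needs $\Omega(M)$ bits.
- **Partial Matching** [18, Theorem 2]: Bob holds $m\le M/4$ disjoint pairs $(i,j)$ with bits $w_{ij}$. He decides whether $w_{ij}=\alpha_i\oplus\alpha_j$ for all pairs or for none. This needs $\Omega(M/\sqrt m)$ bits, with an absolute constant.

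In each reduction, Alice inserts samples and sends the memory state, and Bob inserts more samples. Throughout, $Z$ is constant, $\varphi=1$ and $n=N$. Rows are values of $X$ and columns are values of $Y$. If the two answers give values of $I$ separated by a gap $\Gamma$, and the problem needs $\Omega(B)$ bits, then $\mathrm{Mem}_g(N,\varepsilon)=\Omega(B)$ for all $\varepsilon<\Gamma/2$.

Now assume $\mathrm{Mem}_g(n,\varepsilon)\le C\varepsilon^{-\kappa}\log_2^Cn$, and fix $0<\gamma<\min\{1,1/\kappa\}$. Taking $\varepsilon=\min\{1,\Gamma/3\}$ shows that any family of reductions with $N\le B^{O(1)}$ satisfies
$$\Gamma\le CB^{-\gamma}\quad\text{for all large }B.\tag{10}$$
We prove that $\kappa\ge2$ and that $g$ is $\gamma$-regular.

**Step 1. Small ratios:** Let $M\ge2$. Use rows $(i,e)\in[M]\times\{0,1\}$ and columns $0,1$. In row $(i,e)$, Alice inserts $1+(\alpha_i\oplus e)$ samples in column $0$ and $2-(\alpha_i\oplus e)$ in column $1$. Bob, holding $i$, adds $6M-6$ samples to the cell $((i,0),1)$.

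Then $N=12M-6$, and every cell is occupied. The marginals do not depend on $\alpha$, and $I$ depends only on $\alpha_i$. Row $(i,0)$ has mass $1/2$, and column $0$ has mass $3M/N\in[1/4,1/3]$.

The cell $((i,0),0)$ has $Q\ge1/8$ and $t=(1+\alpha_i)\tau$, where $\tau=2/(3M)$. Flipping $\alpha_i$ changes three other cells, each by mass $1/N$. Their ratios lie in $[1/3,4]$, where $g$ is Lipschitz. This reduces from Index with
$$B=M,\qquad\Gamma\ge\tfrac18|g(2\tau)-g(\tau)|-C/M.\tag{11}$$

By (10), $|g(2\tau)-g(\tau)|\le C\tau^\gamma$. Summing over $M=2^j$ shows that $g(0)$ is finite and that $|g(\tau)-g(0)|\le C\tau^\gamma$ along this sequence. A convex function is monotone near $0$, so the bound extends to all of $(0,1]$. For $0\le t<t'\le1$, convexity gives
$$g(t'-t)-g(0)\le g(t')-g(t)\le(t'-t)\big(g(2)-g(1)\big).$$
This proves (R1).

Adding $g(0)(t-1)$ to $g$ changes neither $I$ nor regularity, so assume from now on that $g(0)=0$. Then $h(s)=e^{-s}g(e^s)$ is nondecreasing, $h(0)=0$, and $I=\mathbb E_P\,h(\ln t)$.

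**Step 2. Bounded ratios:** Some power of two $k\ge2$ has $\delta:=h(\ln k)-h(\ln(k/2))>0$. Otherwise $g$ vanishes at $0,1,2,4,\dots$, and so everywhere by convexity.

Use rows $(i,j)\in[M]\times\mathbb Z_k$ and columns $\mathbb Z_k$. In row $(i,j)$, Alice inserts one sample in column $j+\alpha_i$, and Bob inserts one in column $j+\beta_i$. The column marginal is uniform. Occupied cells have $t=k$ if $\alpha_i=\beta_i$ and $t=k/2$ otherwise. Hence
$$I=h(\ln k)-\delta\,\mathrm{dist}(\alpha,\beta)/M.$$
This reduces from Gap-Hamming with
$$B=M,\qquad\Gamma=2\delta/\sqrt M.\tag{12}$$
By (10), every $\gamma<\min\{1,1/\kappa\}$ is at most $1/2$. Thus $\kappa\ge2$.

**Step 3. Large ratios:** Take integers $1\le d\le D\le N/10$, and set
$$m=\lfloor N/(10D)\rfloor,\qquad M=4m\lfloor D/d\rfloor,\qquad s=\ln(N/D),\qquad\eta=\ln(1+d/D).$$
Label both rows and columns by $([M]\times\{0,1\})\cup\{*,\#\}$.

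- For each $i$, Alice inserts $d$ samples at $((i,\alpha_i),*)$ and $d$ samples at $(*,(i,\alpha_i))$.
- For each of his pairs $(i,j)$ and each $e\in\{0,1\}$, Bob inserts $D$ samples at $((i,e),(j,e\oplus w_{ij}))$.
- Bob pads $(\#,\#)$ until the length is $N$. This is possible because $2Md+2mD\le10mD\le N$.

Exactly $m$ of Alice's cells in column $*$ have row total $D+d$, and the rest have row total $d$. The symmetric statement holds in row $*$. So Alice's cells and the padding contribute the same amount to $I$ on every input.

If $w_{ij}=\alpha_i\oplus\alpha_j$, Bob's two cells for $(i,j)$ have row and column totals $(D,D)$ and $(D+d,D+d)$. Their log-ratios are $s$ and $s-2\eta$. Otherwise each cell has one total of each kind, and both log-ratios are $s-\eta$.

We have $mD/N\ge1/20$ and $M/\sqrt m=\Omega(e^{s/2}/\eta)$. This reduces from Partial Matching with
$$B=e^{s/2}/\eta,\qquad\Gamma\ge\tfrac1{20}\,|h(s)-2h(s-\eta)+h(s-2\eta)|.\tag{13}$$

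**Step 4. Passing to real parameters:** First take $D=d=1$ and $N=2^j$. By (10) and (13), the second differences of $j\mapsto h(j\ln2)$ are summable. By monotonicity, $0\le h(s)\le C(1+s)$ for $s\ge0$. Convexity then gives, almost everywhere on $s\ge0$,
$$0\le h'(s)\le g'(e^s)\le2h(s+\ln2)\le C(1+s).\tag{14}$$

Now let $s\ge3$ and $0<\eta\le1/2$ be real, and put $B=e^{s/2}/\eta$. Choose
$$D=\lceil B^2\rceil,\qquad N=\lceil De^s\rceil,\qquad d=\lceil D(e^\eta-1)\rceil.$$
These integers are admissible in Step 3, and $N=O(B^4)$. They reproduce $s$ and $\eta$ to within $B^{-2}$. Rounding thus changes $B$ by a bounded factor and, by (14), changes the second difference by $O(sB^{-2})=O(1/B)$.

Write $\Delta_\eta h(s)=h(s+\eta)-h(s)$. From (10) and (13), after shifting $s$ by $2\eta$,
$$|\Delta_\eta^2h(s)|\le C\eta^\gamma e^{-\gamma s/2}\qquad(s\ge3,\ 0<\eta\le1/2).\tag{15}$$
Bounded values of $B$ are absorbed into $C$.

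**Step 5. Combining the bounds:** Let $s\ge3$ and $\eta\in[1/4,1/2]$. By (15), $\Delta_\eta h(s+j\eta)$ converges as $j\to\infty$, and its limit is within $Ce^{-\gamma s/2}$ of $\Delta_\eta h(s)$. Since $h$ is monotone, $c=\lim_{u\to\infty}h(u)/u$ exists, and the limit equals $c\eta$ for every such $s$ and $\eta$. Hence $\tilde h(s)=h(s)-cs$ satisfies
$$|\Delta_\eta\tilde h(s)|\le Ce^{-\gamma s/2}.$$

For $\eta<1/4$, choose $p$ with $2^p\eta\in[1/4,1/2]$. Iterating $\Delta_\eta=\frac12\Delta_{2\eta}-\frac12\Delta_\eta^2$ gives
$$\Delta_\eta\tilde h=2^{-p}\Delta_{2^p\eta}\tilde h-\sum_{j<p}2^{-j-1}\Delta^2_{2^j\eta}h.$$
Since $\gamma<1$, (15) yields $|\Delta_\eta\tilde h(s)|\le C\eta^\gamma e^{-\gamma s/2}$. For $\eta>1/2$, we sum increments of lengths in $[1/4,1/2]$, whose bounds decay geometrically. Altogether, for $s\ge3$ and all $\eta>0$,
$$|\tilde h(s+\eta)-\tilde h(s)|\le C\big(e^{-s/2}\min\{1,\eta\}\big)^\gamma\le C\,\big|e^{-s/2}-e^{-(s+\eta)/2}\big|^\gamma.$$

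With $u=e^{-s/2}$ we have $\tilde h(s)=u^2g(u^{-2})+2c\ln u$. This function is therefore $\gamma$-Hölder on $(0,e^{-3/2}]$. It is Lipschitz on $[e^{-3/2},1]$ by convexity of $g$, which proves (R2).

We have shown $\kappa\ge2$ and $\gamma(g)\ge1/\kappa$ for every admissible $\kappa$. Hence $\kappa(g)\ge\max\{2,1/\gamma(g)\}$. ∎

## Appendix D: Proofs for Specific Scores

**Corollary 1.** The first four generators satisfy $tg(1/t)=g(t)$ in their usual symmetric forms, so $u^2g(u^{-2})=g(u^2)$. Each is $1/2$-Hölder on $[0,1]$, and hence $1/2$-regular with $c=0$. Shannon's generator is $1/2$-regular with $c=1$. Apply (9) and (12). ∎

**Corollary 2.** For $0<\lambda<1$, the function $u^2g_\lambda(u^{-2})$ is a multiple of $u^{2-2\lambda}-u^2$. So (9) applies with $\gamma=\min\{1/2,\lambda,2-2\lambda\}$. The three reductions give the matching lower bounds:

- In (11), $\Gamma=\Omega(M^{-\lambda})$ for large $M$, which gives $\Omega(\varepsilon^{-1/\lambda})$.
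- Reduction (12) gives $\Omega(\varepsilon^{-2})$.
- For $\lambda>0$ with $\lambda\ne1$, we have $h(s)=(e^{(\lambda-1)s}-1)/(\lambda(\lambda-1))$. With $D=d=1$, (13) has $B=\Theta(\sqrt N)$ and $\Gamma=\Omega(N^{\lambda-1})$. For $\lambda<1$ this gives $\Omega(\varepsilon^{-1/(2-2\lambda)})$.

For $\lambda>1$ the last gap is bounded away from zero. For $\lambda\le0$ so is the gap in (11), once $M$ is large. The case $\lambda=1$ is in Corollary 1. ∎

**Proposition 1.** Repeat Step 1 of Appendix C with counts $\alpha_i\oplus e$ and $3-(\alpha_i\oplus e)$ in row $(i,e)$. The cell $((i,0),0)$ now has $Q=M/(2N)\to1/24$. It is omitted if $\alpha_i=0$, and contributes $Q\,g(2/M)\to1/48$ if $\alpha_i=1$. The other three affected cells change the sum by $O(1/M)$. The gap therefore exceeds $2/100$ for large $M$, and Index gives $\Omega(M)=\Omega(n)$ bits. ∎

## References

[1] M. R. Ganesh, D. Blanchard, J. J. Corso and S. Yasaei Sekeh, "Slimming neural networks using adaptive connectivity scores," arXiv:2006.12463.

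[2] M. Noshad, Y. Zeng and A. O. Hero, "Scalable mutual information estimation using dependence graphs," arXiv:1801.09125.

[3] S. Yasaei Sekeh and A. O. Hero, "Geometric estimation of multivariate dependency," arXiv:1905.08594.

[4] P. Indyk and A. McGregor, "Declaring independence via the sketching of sketches," SODA, 2008.

[5] A. Chakrabarti, G. Cormode and A. McGregor, "A near-optimal algorithm for computing the entropy of a stream," SODA, 2007.

[6] V. Braverman and R. Ostrovsky, "Measuring independence of datasets," STOC, 2010.

[7] V. Braverman, A. Roytman and G. Vorsanger, "Approximating subadditive Hadamard functions on implicit matrices," arXiv:1511.00838.

[8] Y. Li, D. P. Woodruff and T. Yasuda, "Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing," arXiv:2104.12946.

[9] A. McGregor and H. T. Vu, "Evaluating Bayesian networks via data streams," COCOON, 2015.

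[10] S. Guha, P. Indyk and A. McGregor, "Sketching information divergences," *Machine Learning*, 2008.

[11] V. Braverman, S. R. Chestnut, D. P. Woodruff and L. F. Yang, "Streaming space complexity of nearly all functions of one variable on frequency vectors," arXiv:1601.07473.

[12] N. Duffield, C. Lund and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *J. ACM*, 2007.

[13] A. Andoni, R. Krauthgamer and K. Onak, "Streaming algorithms via precision sampling," FOCS, 2011.

[14] G. Cormode and S. Muthukrishnan, "An improved data stream summary: the count-min sketch and its applications," *J. Algorithms*, 2005.

[15] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

[16] I. Kremer, N. Nisan and D. Ron, "On randomized one-round communication complexity," *Computational Complexity*, 1999.

[17] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

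[18] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, "Exponential separation for one-way quantum communication complexity, with applications to cryptography," *SIAM J. Comput.*, 2008; theorem numbering as in arXiv:quant-ph/0611209.

[19] E. Verbin and W. Yu, "The streaming complexity of cycle counting, sorting by reversals, and other problems," SODA, 2011.
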